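# Known Marginals in Quantitative Information Flow: Dalenius Capacity and Densest Subgraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A channel that processes one secret may leak a second, correlated secret. Bordenabe and Smith computed the worst such Dalenius leakage when both marginal distributions are known, by solving exponentially many linear programs. We ask whether this capacity can at least be approximated efficiently. We prove that finding an approximately worst correlation is equivalent to approximating Densest $k$-Subgraph, up to a constant number of bits and a polynomial change in size. Under the Exponential Time Hypothesis, no polynomial-time algorithm can distinguish a capacity that is nearly zero from one of $\log N/(\log\log N)^{O(1)}$ bits, where $N$ is the total size of the alphabets, even for uniform marginals. The key step is a system of certificates that determines the capacity to within $\log 3$ bits. It also gives a single-letter formula for repeated independent runs with i.i.d. marginals.**

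***Index Terms*—Information leakage, Dalenius leakage, channel capacity, hardness of approximation.**

## I. Introduction

In the study of *Dalenius leakage* [1], [2], a channel $C$ maps a secret $Y$ to an output $Z$, and the adversary is interested in a different secret $X$ that is correlated with $Y$. If the correlation is known, the leakage of $X$ is easy to calculate. If nothing is known about it, the worst case is the min-capacity of $C$, which is also easy to calculate.

Bordenabe and Smith [1] considered a realistic situation between these two, in which we know the marginal distributions $\pi$ of $X$ and $\psi$ of $Y$, but not how they are coupled. They showed that this knowledge can lower the worst case. Their exact method, however, solves $|\mathcal X|^{|\mathcal Z|}$ linear programs.

An example suggests where the difficulty lies. A user lives in one of six towns, chosen uniformly, and a location service reports at random one of the two roads leaving that town. The adversary wants a bit $X$ about the user, known to be uniformly distributed. The worst-case leakage, in bits, depends on the road map:

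| | Two triangles | One hexagon |
|---|---|---|
| Bound from the channel alone | $\log 3$ | $\log 3$ |
| Bound from the marginals alone | $1$ | $1$ |
| Exact worst case, given both | $1$ | $\log(5/3)$ |

On the first map, $X$ might be the triangle in which the user lives, and it would then be revealed completely. The second map has no such self-contained group of towns. So the answer depends on the *clusters* hidden in the channel.

Our goal is to find out how much of the benefit of known marginals is available to an efficient analysis. Writing $N=|\mathcal X|+|\mathcal Y|+|\mathcal Z|$, we make the following contributions:

- We show that the capacity is determined to within $\log 3$ bits by *certificates* consisting of $N$ prices. Checking a certificate involves only one value of $X$ at a time (Section III).
- We prove that polynomial-time approximation algorithms for the worst correlation and for Densest $k$-Subgraph can be converted into one another, with a loss of $O(1)$ bits and a polynomial change in size. Hence, under the Exponential Time Hypothesis, every efficient bound is sometimes wrong by $\log N/(\log\log N)^{O(1)}$ bits. This is close to the trivial error of $\log N$ (Section IV).
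- For $n$ independent runs of a fixed channel, with i.i.d. marginals but an arbitrary correlation, we give a single-letter upper bound that is tight to within $O(\log n)$ bits. It can exceed $n$ times the capacity of one run (Section V).

Section II recalls the background, and Sections III–V prove these results. Section VI compares them with other states of knowledge, Section VII discusses related work, and Section VIII concludes.

## II. Technical Background

All sets are finite, logarithms have base 2, and the inputs to algorithms are rational. For a nonnegative vector $f$, we write $|f|$ for the sum of its entries.

### A. Leakage and capacity

A channel is a row-stochastic matrix. Given a prior $\pi$, a channel $A$, and a gain function $g:\mathcal W\times\mathcal X\to[0,1]$, the *$g$-leakage* [3] is

$$\mathcal L_g(\pi,A)=\log\frac{\sum_z\max_w\sum_x\pi_xA_{xz}\,g(w,x)}{\max_w\sum_x\pi_x\,g(w,x)}.$$

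The Miracle Theorem [3] says that this is at most the *min-capacity* $\mathcal{ML}(A)=\log\sum_z\max_xA_{xz}$. If $\pi$ has full support, equality holds for the diagonal gain function $g(x,x)=\pi_{\min}/\pi_x$.

### B. Dalenius capacity

Fix a channel $C$ from $\mathcal Y$ to $\mathcal Z$ and full-support distributions $\pi$ on $\mathcal X$ and $\psi$ on $\mathcal Y$. A *correlation* is a joint distribution $J$ with these marginals. Put $B_{xy}=J_{xy}/\pi_x$. The Dalenius $g$-leakage of $X$ equals $\mathcal L_g(\pi,BC)$ [1, Corollary 3.3]. Its maximum over gain functions is therefore

$$\mathcal{DL}_\forall(J,C)=\log K(J),\qquad\text{where }K(J)=\sum_z\max_x(BC)_{xz}.$$

Note that $1\le K(J)\le|\mathcal X|$.

*Definition 2.1:* Let $K=\max_JK(J)$. The *Dalenius capacity with known marginals* is $\mathcal{DC}(\pi,\psi,C)=\log K$.

### C. Dense subgraphs

In *Densest $k$-Subgraph* (D$k$S), we are given a graph on $n$ vertices and an integer $k\le n$, and we seek $k$ vertices spanning as many edges as possible. An *$\alpha(n)$-approximation* achieves at least $1/\alpha(n)$ of the optimum.

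The Exponential Time Hypothesis (ETH) says that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. Gap-ETH says that, for some $\varepsilon>0$, this remains true when every unsatisfiable input is promised to be at most $(1-\varepsilon)$-satisfiable.

*Theorem 2.1 (Manurangsi [4]):* Consider the problem of distinguishing graphs that have a $k$-clique from graphs in which every $k$ vertices span at most $\delta\binom k2$ edges. Under ETH, it has no polynomial-time algorithm for $\delta=n^{-1/(\log\log n)^{c_0}}$, where $c_0$ is an absolute constant. Under Gap-ETH, it has none for $\delta=n^{-f(n)}$, whenever $f=o(1)$.

We also need a standard fact about *peeling*, which means repeatedly deleting a vertex of minimum degree.

*Lemma 2.2:* Let $k\ge2$. Peeling a graph with at most $2k$ vertices until at most $k$ remain preserves at least $1/3$ of its average degree and $1/6$ of its edges.

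*Proof:* With $h$ vertices present, a deletion removes at most a $2/h$ fraction of the edges. So the number of edges divided by $\binom h2$ never decreases. Finally, $(k-1)/(2k-1)\ge1/3$. ■

## III. Certifying Dalenius Capacity

In this section we break the capacity into contributions from individual values of $X$.

*Definition 3.1:* A *rectangle* is a triple $R=(x,s,t)$ with $x\in\mathcal X$, $s\in[0,1]^{\mathcal Y}$, $t\in[0,1]^{\mathcal Z}$, and $\psi\cdot s\le\pi_x$. Its value is

$$\mathrm{val}(R)=\frac1{\pi_x}\sum_{y,z}s_y\psi_yC_{yz}t_z .$$

A *packing* consists of one rectangle $(x,s^x,t^x)$ for each $x$, such that $\sum_xs^x\le1$ and $\sum_xt^x\le1$ entrywise. Its value is the sum of the values of its rectangles.

Here $s$ describes the inputs that are associated with $x$, and $t$ describes the outputs on which the adversary guesses $x$.

*Lemma 3.1:* Every correlation $J$ yields a packing of value $K(J)$. Every packing of value $\omega$ yields a correlation with $K(J)\ge\omega$. Both conversions take polynomial time.

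*Proof:* Given $J$, put $s^x_y=J_{xy}/\psi_y$, and assign each $z$ to one $x$ that maximizes $(BC)_{xz}$.

Given a packing, the matrix $\psi_ys^x_y$ has row and column sums that fall short of $\pi$ and $\psi$ by nonnegative vectors $\pi'$ and $\psi'$. These have a common total $\Delta$. If $\Delta>0$, add $\pi'_x\psi'_y/\Delta$ to each entry. The result is a correlation, and $K(J)\ge\sum_{x,z}(BC)_{xz}t^x_z\ge\omega$. ■

*Definition 3.2:* *Prices* are nonnegative vectors $r,p,q$ indexed by $\mathcal X,\mathcal Y,\mathcal Z$, respectively. Their *total* is $|r|+|p|+|q|$, and

$$\mathrm{cost}(x,s,t)=r_x+p\cdot s+q\cdot t .$$

They form a *certificate* if $\mathrm{val}(R)\le\mathrm{cost}(R)$ for every rectangle $R$.

Each packing *induces* prices. Put $w_{xyz}=s^x_y\psi_yC_{yz}t^x_z/\pi_x$, and let $r,p,q$ be the three marginals of $w$. Their total is three times the value of the packing.

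*Lemma 3.2 (Exchange):* From a packing of value $\omega$ and any rectangle $R$, we can construct a packing of value at least $\omega+\mathrm{val}(R)-\mathrm{cost}(R)$, where the cost uses the induced prices.

*Proof:* Let $R=(x,s,t)$. Replace the rectangle of $x$ by $R$. For each $x'\ne x$, multiply $s^{x'}$ entrywise by $1-s$, and $t^{x'}$ by $1-t$. The result is a packing, and its value is

$$\mathrm{val}(R)+\sum_{x'\ne x}\sum_{y,z}w_{x'yz}(1-s_y)(1-t_z)\ \ge\ \mathrm{val}(R)+\omega-r_x-p\cdot s-q\cdot t.\qquad■$$

*Theorem 3.3:* Every certificate has total at least $K$, and some certificate has total $3K$.

*Proof:* The costs of the rectangles in a packing sum to at most the total of the prices. With Lemma 3.1, this gives the first claim. For the second, take an optimal packing. No exchange can improve it, so its induced prices form a certificate. ■

Thus a single linear program in $N$ variables gives the capacity to within $\log 3$ bits, although it has exponentially many constraints. The theorem also provides lower bounds. Say that a random rectangle $(x,s,t)$ has *load* at most $\mu$ if every value of $x$ has probability at most $\mu$, and every entry of $s$ and $t$ has expectation at most $\mu$.

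*Corollary 3.4:* If a random rectangle $R$ has load at most $\mu$, then $K\ge\mathbb E\,\mathrm{val}(R)/(3\mu)$.

*Proof:* Under a certificate of total $3K$, we have $\mathbb E\,\mathrm{val}(R)\le\mathbb E\,\mathrm{cost}(R)\le3K\mu$. ■

*Example 3.1:* Let $Y$ be a uniform vertex of a regular graph of even order with $e$ edges. Let $Z$ be a random incident edge, and let $X$ be a uniform bit. Correlations correspond to vectors $f\in[-1,1]^{\mathcal Y}$ with zero sum, through $\Pr[X=0\mid Y=u]=(1+f_u)/2$. We have

$$K(J)=1+\frac1{2e}\sum_{\text{edges }uv}|f_u+f_v| .$$

This is convex in $f$, so it is maximized at a balanced sign vector. Hence $K=2-b/e$, where $b$ is the size of a minimum bisection. This gives the last row of the table in Section I. For the hexagon, the prices $r_x=1/3$, $p_y=0$, $q_z=1/6$ certify $K\le5/3$ exactly, since three vertices span at most two edges.

Minimum bisection is NP-hard on regular graphs [5], so exact computation is NP-hard already for a one-bit secret. We now turn to approximation.

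## IV. An Equivalence with Densest $k$-Subgraph

Say that an algorithm *has error* $e(N)$ if it always returns a correlation $J$ with $\mathcal{DL}_\forall(J,C)\ge\mathcal{DC}(\pi,\psi,C)-e(N)$.

*Theorem 4.1:* Let $\alpha\ge1$ be a nondecreasing function.

- (a) If D$k$S has a polynomial-time $\alpha(n)$-approximation, then some polynomial-time algorithm has error $\log\alpha(N^{28})+10$.
- (b) If some polynomial-time algorithm has error $\log\alpha(N)$, then D$k$S has a polynomial-time $O(\alpha(n^{24}))$-approximation. It suffices that the algorithm work when $\pi$ and $\psi$ are uniform and $C$ is doubly stochastic.

In particular, a constant error is achievable if and only if D$k$S has a constant-factor approximation. We have not tried to optimize the exponents.

### A. From dense subgraphs to correlations

Assume the hypothesis of (a), and write $\alpha'=\alpha(N^{28})$. We first extend the approximation to a weighted problem.

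*Lemma 4.2:* Let $a$ and $b$ be nonnegative vectors on $\mathcal Y$ and $\mathcal Z$, and let $M$ be a matrix with $0\le M_{yz}\le a_y$. Call $(s,t)\in[0,1]^{\mathcal Y}\times[0,1]^{\mathcal Z}$ *feasible* if $a\cdot s\le1$ and $b\cdot t\le1$. Let $\mathrm{opt}$ be the maximum of $s^\top Mt$ over feasible pairs. In polynomial time we can find a feasible pair with

$$\mathrm{opt}\le9\alpha'\,(s^\top Mt+1/N).$$

*Proof:* If $a_y>1$, feasibility forces $s_y\le1/a_y$. So we may rescale that variable, dividing row $y$ of $M$ by $a_y$ and replacing $a_y$ by 1. Do the same for $b$. All entries of $a$, $b$, and $M$ now lie in $[0,1]$.

Put $n_y=\lfloor Na_y\rfloor+1$ and $n_z=\lfloor Nb_z\rfloor+1$. Every feasible pair satisfies

$$\sum_yn_ys_y+\sum_zn_zt_z\le3N. \tag{1}$$

Conversely, (1) implies that $(s/3,t/3)$ is feasible.

Choose a prime $\ell\in[N^{12},2N^{12}]$. Build a bipartite graph with $n_y$ *blocks* for each $y$ and $n_z$ blocks for each $z$, where a block is a copy of $\mathbb F_\ell^2$. The graph has at most $N^{28}$ vertices. Join $\xi$ in a block of $y$ to $\zeta$ in a block of $z$ if the residue of $\xi_1\zeta_1+\xi_2+\zeta_2$ is less than $\lfloor\ell M_{yz}/(n_yn_z)\rfloor$.

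Each single residue defines an $\ell$-regular bipartite graph between two blocks. In it, distinct vertices $\xi,\xi'$ have one common neighbor if $\xi_1\ne\xi'_1$, and none otherwise. Hence its nontrivial singular values are at most $\sqrt\ell$. Summing over at most $\ell$ residues, subsets $S$ and $T$ of the two blocks are joined by

$$\frac{M_{yz}}{n_yn_z}|S||T|\pm2\ell^{7/2}$$

edges, where the error term also covers the floor.

Now consider any vertex set, and let $s_y$ and $t_z$ be the fractions that it contains of the vertices belonging to $y$ and $z$. Its size is $\ell^2$ times the left side of (1). There are at most $N^4$ pairs of blocks, so it spans

$$\ell^4\,(s^\top Mt\pm2/N^2)\quad\text{edges.} \tag{2}$$

Let $k$ be the smaller of $3N\ell^2$ and the number of vertices. Rounding an optimal pair down to multiples of $\ell^{-2}$ loses at most $1/N^2$. So by (1) and (2), some $k$ vertices span at least $\ell^4(\mathrm{opt}-3/N^2)$ edges. The D$k$S algorithm therefore gives a pair satisfying (1) with $\mathrm{opt}\le\alpha'(s^\top Mt+5/N^2)$. Return $(s/3,t/3)$. ■

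*Proof of Theorem 4.1(a):* We perform a local search, starting from a packing of value 1. Let $\omega$ be the current value and $r,p,q$ the induced prices. Consider each $x$, and each $\theta=2^i/N$ with $i\ge0$ an integer and $r_x\le\theta\le6N$. Apply Lemma 4.2 to

$$M_{yz}=\frac{\psi_yC_{yz}}{\pi_x},\qquad a_y=\frac{\psi_y}{\pi_x}+\frac{p_y}\theta,\qquad b_z=\frac{q_z}\theta .$$

Each call returns a rectangle of cost at most $3\theta$. If one has value at least $4\theta$, we apply Lemma 3.2 and gain at least $1/N$. If none does, we stop.

After each exchange, we round all entries of the packing down to multiples of $\pi_{\min}/N^4$. This keeps the numbers short and loses at most $2/N^3\le1/(2N)$. Since $\omega\le N$, there are at most $2N^2$ exchanges.

On termination, let $R=(x,s,t)$ be any rectangle. Let $\theta$ be the least number $2^i/N$, with $i\ge0$, that is at least $\mathrm{cost}(R)$. This $\theta$ was tried, because $r_x\le\mathrm{cost}(R)\le3N$, and the pair $(s/2,t)$ was feasible for that call. Hence

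$$\mathrm{val}(R)\le18\alpha'(4\theta+1/N)\le90\alpha'\theta\le90\alpha'\bigl(2\,\mathrm{cost}(R)+1/N\bigr).$$

Summing over an optimal packing gives $K\le90\alpha'(6\omega+1)\le630\alpha'\omega$. Lemma 3.1 converts our packing into the required correlation. ■

### B. From correlations to dense subgraphs

Let $G$ be a graph with vertex set $\mathcal V$, $n=|\mathcal V|$, and at least one edge, and let $2\le k\le n$. Write $A$ for its adjacency matrix and $E$ for its set of *ordered* adjacent pairs. Let $d_k$ be the largest average degree of a subgraph with at most $k$ vertices.

It would not help to use $G$ itself as the channel. One dense subgraph benefits only one value of $X$, and so adds at most 1 to $K$. We need many copies of $G$ that compete for the same inputs and outputs, but that overlap too little to create new clusters.

Choose a prime $\ell\in[4n^8,8n^8]$ and regard $\mathcal V$ as a subset of $\mathbb F_\ell$. Let $\mathcal Y=\mathcal Z$ be the set of the $\ell(\ell-1)$ nonconstant affine maps from $\mathbb F_\ell$ to itself. Define the *lines*

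$$L_{j,u}=\{y: y(j)=u\}.$$

Each line has $\ell-1$ elements, and two distinct lines share at most one element. For fixed $u$, the lines $L_{j,u}$ partition $\mathcal Y$.

On input $y$, the channel $C_G$ picks $(u,v)\in E$ uniformly, sets $j=y^{-1}(u)$, and outputs a uniform element of $L_{j,v}$. Let $\psi$ be uniform. Then the pair $(Y,Z)$ can also be generated as follows:

> Pick $j\in\mathbb F_\ell$ and $(u,v)\in E$ uniformly. Then pick $Y\in L_{j,u}$ and $Z\in L_{j,v}$ uniformly and independently.

This description is symmetric, so $C_G$ is doubly stochastic. Finally, let $\pi$ be uniform on $m=\lceil\ell/k\rceil$ values. Note that $\ell\le mk\le2\ell$ and $n\le N\le n^{24}$.

*Lemma 4.3:* For this instance,

$$\frac{m\,d_k}{24|E|}\le K\le\frac{65\,m\,d_k}{|E|}.$$

Moreover, from any correlation $J$ we can find, in polynomial time, a subgraph with at most $k$ vertices whose average degree $d$ satisfies $K(J)\le65md/|E|$.

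*Proof:* For the lower bound, let $S\subseteq\mathcal V$ attain $d_k$. Put $h=\lfloor k/|S|\rfloor$, so that $k/2\le h|S|\le k$. Choose a uniform $x$ and a uniform $h$-element set $\mathcal I\subseteq\mathbb F_\ell$. Let $T$ be the union of the lines $L_{j,u}$ with $j\in\mathcal I$ and $u\in S$.

We have $\psi(T)\le k/\ell\le2/m$, so $(x,\frac121_T,1_T)$ is a rectangle. Its value is at least

$$\frac m2\cdot\frac h\ell\cdot\frac{|S|d_k}{|E|}\ge\frac{d_k}{4|E|}.$$

Each map lies in $T$ with probability at most $h|S|/\ell\le2/m$. So the load is at most $2/m$, and Corollary 3.4 gives the lower bound.

The upper bound follows from the last claim of the lemma, which we prove in three steps.

*Step 1: rounding within one copy of $G$.* Let $f,f'\in[0,1]^{\mathcal V}$ with $|f|\le2k$. We find a subgraph with at most $k$ vertices whose average degree $d$ satisfies

$$f^\top Af'\le12d\,(|f|+|f'|). \tag{3}$$

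Write $f/2$ as a convex combination of polynomially many indicators of sets $S$ with $|S|\le k$. This is possible because the polytope $\{\phi\in[0,1]^{\mathcal V}:|\phi|\le k\}$ is integral. Write $f'$ as a convex combination of indicators of its level sets $T$.

For each pair $(S,T)$, cut $T$ into $\lceil|T|/k\rceil$ pieces $T_i$ of size at most $k$, and peel each $S\cup T_i$ to at most $k$ vertices. Let $d$ be the best average degree obtained over all pairs and pieces. By Lemma 2.2,

$$1_S^\top A1_T\le3d\sum_i|S\cup T_i|\le3d\,(|S|+2|T|).$$

Averaging over $S$ and $T$ gives (3).

*Step 2: lines are nearly disjoint.* Let $\phi:\mathcal Y\to[0,1]$ have mean $\bar\phi$. For any $h$ distinct lines,

$$\text{the sum of the averages of }\phi\text{ over these lines is at most }\ \ell\bar\phi+h^2/\ell. \tag{4}$$

Indeed, two lines share at most one element, so the sums of $\phi$ over the lines add up to at most $|\phi|+\binom h2$. Now divide by $\ell-1$.

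*Step 3: bounding a rectangle.* Take the packing of value $K(J)$ from Lemma 3.1, and fix one of its rectangles $R=(x,s,t)$. For $u\in\mathcal V$, let $s_j(u)$ and $t_j(u)$ be the averages of $s$ and $t$ over $L_{j,u}$. Then $\bar s\le1/m\le k/\ell$, and

$$\mathrm{val}(R)=\frac m{\ell|E|}\sum_js_j^\top At_j. \tag{5}$$

Call $(j,u)$ *heavy* if $s_j(u)\ge n^{-2}$. There are fewer than $2n^3$ heavy pairs, since applying (4) to $2n^3$ of them would give $2n\le k+1$. Let $\mathcal I$ be the set of indices $j$ that occur in heavy pairs. Let $s'_j$ be $s_j$ with its other entries set to zero. Two more applications of (4), to at most $2n^3$ and $2n^4$ lines, give

$$\sum_{j\in\mathcal I}|s'_j|\le k+1,\qquad\sum_{j\in\mathcal I}|t_j|\le\ell\bar t+1 .$$

Since $\sum_jt_j(v)=\ell\bar t$ for each $v$, the entries that are not heavy contribute at most $n^{-2}|E|\,\ell\bar t\le\ell\bar t$ to the sum in (5).

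Apply Step 1 to each $(s'_j,t_j)$ with $j\in\mathcal I$, and do this for every rectangle of the packing. Keep the best subgraph found, or a single edge if that is better, so that its average degree $d$ is at least 1. Then

$$\sum_js_j^\top At_j\le\ell\bar t+12d\,(k+2+\ell\bar t)\le13d\,(2k+\ell\bar t).$$

Over the $m$ rectangles, the means $\bar t$ sum to at most 1. So the right sides sum to at most $13d(2km+\ell)\le65d\ell$. By (5), $K(J)\le65md/|E|$. ■

*Proof of Theorem 4.1(b):* By Lemma 4.3, the assumed algorithm lets us find a subgraph with at most $k$ vertices and average degree at least $d_k/\kappa$, where $\kappa=1560\,\alpha(n^{24})$.

The rest is an argument of Khuller and Saha [6]. Find such a subgraph, delete its edges, and repeat. Stop when the sizes of the subgraphs found sum to at least $k$, or when no edges remain. Their union has fewer than $2k$ vertices.

Let $\mathrm{OPT}$ be the D$k$S optimum. If at least $\mathrm{OPT}/2$ edges were deleted, then the union spans that many. Otherwise $d_k\ge\mathrm{OPT}/k$ held in every round, and so the union spans at least $\mathrm{OPT}/(2\kappa)$ edges. Peeling or padding it to $k$ vertices gives a $12\kappa$-approximation. ■

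### C. The limits of efficient bounds

Lemma 4.3 also applies to algorithms that output only a number, such as the upper bounds that an analyst would use.

*Corollary 4.4:* Let $\lambda(N)$ be a positive integer, computable in time polynomial in $N$. Consider the problem of distinguishing

$$\mathcal{DC}(\pi,\psi,C)\le2^{-\lambda(N)}\qquad\text{from}\qquad\mathcal{DC}(\pi,\psi,C)\ge\lambda(N),$$

for uniform $\pi,\psi$ and doubly stochastic $C$.

- Under ETH, it has no polynomial-time algorithm if $\lambda(N)=O(\log N/(\log\log N)^{c_0+1})$.
- Under Gap-ETH, it has none if $\lambda(N)=o(\log N)$.

*Proof:* Take an instance of the problem in Theorem 2.1, and put $\Lambda=m(k-1)/|E|\ge2n^6$. If there is a $k$-clique, then $K\ge\Lambda/24$. In the other case, a subgraph with $h\le k$ vertices has average degree at most $\min(h,\delta k^2/h)\le\sqrt\delta\,k$. Hence $K\le130\sqrt\delta\,\Lambda$.

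Now run $C_G$ with probability $\eta=24\cdot2^\lambda/\Lambda$, and otherwise produce a uniform output. Here $\eta\le1$ for large $n$. This replaces $K$ by $K'=\eta K+1-\eta$. In the first case $K'\ge2^\lambda$. In the second case $K'\le1+3120\sqrt\delta\,2^\lambda$, which gives $\log K'\le2^{-\lambda}$ provided that $\log(1/\delta)\ge4\lambda+25$.

Since $n\le N\le n^{24}$, under either hypothesis Theorem 2.1 allows a $\delta$ that meets this condition for large $n$. ■

## V. Repeated Runs

Large channels often consist of many runs of a small one. We now consider

$$\mathcal{DC}_n=\mathcal{DC}(\pi^{\otimes n},\psi^{\otimes n},C^{\otimes n}).$$

The marginals are i.i.d., but the correlation between the two sequences is unrestricted.

Let $P$ be a distribution on $\mathcal X$. Let $Q$ be a distribution of a triple $(U,Y,Z)$, where $U$ takes $|\mathcal Y||\mathcal Z|+2$ values and $C_{YZ}>0$ almost surely. Write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, with conditional quantities averaged under $Q$. Put

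$$h=H(P),\qquad a=-\sum_xP_x\log\pi_x,\qquad\iota=I(U;Z),$$

$$\delta=D(Q_Y\|\psi),\qquad\beta=D(Q_{Y|U}\|\psi),\qquad\nu=D(Q_{Z|UY}\|C),$$

and define

$$F(P,Q)=\min\bigl\{\min(h,\iota)-(\beta-a)^+,\ a-\delta\bigr\}-\nu,\qquad\mathcal R=\max_{P,Q}F(P,Q).$$

Allowing a larger alphabet for $U$ does not increase $\mathcal R$. This follows from the support lemma [7], since $F$ depends on $Q$ only through $Q_{YZ}$, $H(Y|U)$, $H(Z|U)$, and $H(Y,Z|U)$.

*Theorem 5.1:* For fixed $\pi,\psi,C$ and all $n\ge1$,

$$n\mathcal R-O(\log(n+1))\le\mathcal{DC}_n\le n\mathcal R .$$

*Proof:* For the lower bound, round optimal $P$ and $Q$ to types of denominator $n$, without enlarging their supports. This changes $nF$ by $O(\log(n+1))$. We use the standard estimates for types [7], ignoring factors polynomial in $n$.

Choose uniform sequences $x$ of type $P$ and $u$ of type $Q_U$. Let $S_u$ and $T_u$ be the conditional type classes of $Q_{Y|U}$ and $Q_{Z|U}$ given $u$. Then $x$ has probability $2^{-na}$ and $S_u$ has probability $2^{-n\beta}$. The event $S_u\times T_u$ has probability at least $2^{-n(\beta+\nu)}$.

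Take the rectangle $(x,\gamma1_{S_u},1_{T_u})$ with the largest admissible $\gamma\le1$, which is $2^{-n(a-\beta)^+}$. Its value is at least $2^{-n(\nu+(\beta-a)^+)}$. Since $I(U;Y)=\beta-\delta$, its load is at most

$$\max\bigl\{2^{-nh},\ \gamma\,2^{-n(\beta-\delta)},\ 2^{-n\iota}\bigr\}.$$

The ratio of value to load is thus at least $2^{nF}$, and Corollary 3.4 applies.

For the upper bound, fix a correlation $J$ and an optimal guessing rule $\hat x$. Then

$$K(J)=\sum_{x,y,z}B_{xy}\,C^{\otimes n}_{yz}\,1[\hat x(z)=x].$$

The terms in which $x$ has some one type $P$ have a sum $K'\ge K(J)/(n+1)^{|\mathcal X|}$. Normalize these terms to get a distribution $\tilde Q$ of $(X,Y^n,Z^n)$. Then

$$\log K'=H(X)-d_1-d_2, \tag{6}$$

where $d_1=D(\tilde Q_{Y^n|X}\|B)$ and $d_2=D(\tilde Q_{Z^n|XY^n}\|C^{\otimes n})$.

Let $i$ be a uniform index, put $U=(i,X,Y^{i-1},Z^{i-1})$, and let $Q$ be the distribution of $(U,Y_i,Z_i)$. Put $b=D(\tilde Q_{Y^n|X}\|\psi^{\otimes n})$. The chain rule gives $b+d_2=n(\beta+\nu)$, and together with convexity it gives $b\le n\beta$. Also $B_{xy}\le2^{na}\psi^{\otimes n}_y$ for $x$ of type $P$, so $d_1\ge(b-na)^+$. Therefore

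$$d_2\ge n\nu,\qquad d_1+d_2\ge n\nu+n(\beta-a)^+. \tag{7}$$

Next, $X$ has type $P$ and is a function of $Z^n$. Hence

$$H(X)\le nh,\qquad H(X)=H(Z^n)-H(Z^n|X)\le n\iota. \tag{8}$$

Finally, $J$ has marginal $\psi^{\otimes n}$, so data processing gives

$$d_1+na-H(X)=D(\tilde Q_{XY^n}\|J)\ge D(\tilde Q_{Y^n}\|\psi^{\otimes n})\ge n\delta. \tag{9}$$

Substituting (7)–(9) into (6) yields $\log K'\le nF(P,Q)$. So $\mathcal{DC}_n\le n\mathcal R+|\mathcal X|\log(n+1)$. Taking products of correlations shows that $j\,\mathcal{DC}_n\le\mathcal{DC}_{jn}$, and letting $j\to\infty$ removes the logarithmic term. ■

*Example 5.1:* Let $C$ be the identity on one bit, with $\pi=(1/2,1/2)$ and $\psi=(3/4,1/4)$. The column maxima of $B$ are at most $1$ and $1/2$, and both are attainable together. So $\mathcal{DC}_1=\log(3/2)\approx0.585$. But taking $P=\pi$ and $U=Y=Z\sim\psi$ gives $\mathcal R\ge H(\psi)\approx0.811$.

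Thus the exact capacity of one run cannot safely be added up across runs. By Theorem 5.1, the least safe allowance per run is $\mathcal R$.

## VI. Other States of Knowledge

The difficulty in Section IV requires *both* marginals to be known. If only $\psi$ is known, we may take $X=Y$, and the worst case is $\mathcal{ML}(C)$.

If only $\pi$ is known, every channel $B$ is allowed, and by convexity a deterministic one is worst. The task is then to choose $|\mathcal X|$ rows of $C$ with the largest sum of column maxima. This is optimal channel coding, for which Barman and Fawzi [8] showed that the best polynomial-time approximation ratio is $1-1/e$, unless P = NP. In summary:

| What is known | Polynomial-time accuracy |
|---|---|
| Nothing, or $\psi$ only | Exact |
| $\pi$ only | Within $\log\frac e{e-1}\approx0.66$ bits |
| $\pi$ and $\psi$ | Not within $\log N/(\log\log N)^{O(1)}$ bits, under ETH |
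| All of $J$ | Exact |

Theorems 3.3 and 4.1 and Corollary 4.4 also hold for the largest Dalenius *min-entropy* leakage with known marginals. For this we multiply the value of each rectangle by $\pi_x/\max_{x'}\pi_{x'}$. The arguments of Sections III and IV-A are unaffected, and the factor is 1 in Sections IV-B and IV-C.

## VII. Related Work

Alvim et al. [2] bounded Dalenius leakage over all correlations, and Bordenabe and Smith [1] introduced the problem with known marginals. Related accounts are given by Bordenabe et al. [9] and Mestel [10], and by the maximal leakage of Issa, Wagner, and Kamath [11]. In those accounts the correlation is either given or optimized without fixing the marginal of the second secret.

Exact NP-hardness is known for several neighboring problems. These include additive min-capacity [2], entropy minimization over couplings [12], and statistic maximal leakage [13]. The closest approximation result that we know is that of Barman and Fawzi [8], where the gap is a constant number of bits. We know of no earlier result on approximating the known-marginal capacity.

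Several of our ingredients have precedents. The induced prices of Section III are a two-sided version of the supporting prices that Dobzinski, Nisan, and Schapira [14] use in combinatorial auctions. Bansal et al. [15] reduce a graph-partitioning problem to the search for one good set, as we do in Section IV-A. Lemma 4.2 uses standard blow-up and spectral arguments. The complexity-theoretic content of Corollary 4.4 comes from Manurangsi [4]. Our contribution there is the channel $C_G$, which turns a single dense subgraph into a leak about a whole uniform secret.

For uniform $X$, our problem is close to the extraction of common randomness without communication, which Bogdanov and Mossel [16] study for independent noisy bits. Yu [17] gives single-letter exponents for the probability of one rectangle under a product distribution. Theorem 5.1 uses the same standard information-theoretic methods. Corollary 3.4 supplies the passage from one rectangle to a correlation with two prescribed marginals.

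## VIII. Conclusion

Knowing both marginals turns the worst case of Dalenius leakage into a search for dense subgraphs. Under ETH, no efficient analysis can exploit this knowledge fully on all channels, even approximately. Structured channels remain accessible, as the formula for repeated runs shows.

Our reductions classify the problem, but their polynomial overhead is too large for practical use. It remains to find the best constant in Theorem 3.3, and to identify further classes of channels whose certificates can be checked efficiently.

## References

[1] N. E. Bordenabe and G. Smith, "Correlated secrets in quantitative information flow," in *Proc. CSF*, 2016.

[2] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, and G. Smith, "Additive and multiplicative notions of leakage, and their capacities," in *Proc. CSF*, 2014.

[3] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, "Measuring information leakage using generalized gain functions," in *Proc. CSF*, 2012.

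[4] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," in *Proc. STOC*, 2017.

[5] T. N. Bui, S. Chaudhuri, F. T. Leighton, and M. Sipser, "Graph bisection algorithms with good average case behavior," *Combinatorica*, vol. 7, 1987.

[6] S. Khuller and B. Saha, "On finding dense subgraphs," in *Proc. ICALP*, 2009.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[8] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[9] N. Bordenabe, A. McIver, C. Morgan, and T. Rabehaja, "Compositional security and collateral leakage," arXiv:1604.04983, 2016.

[10] D. Mestel, "Quantifying information flow in interactive systems," arXiv:1905.04332, 2019.

[11] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Transactions on Information Theory*, vol. 66, 2020.

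[12] M. Kovačević, I. Stanojević, and V. Šenk, "On the hardness of entropy minimization and related problems," arXiv:1207.1238, 2012.

[13] S. Wang, Z. Lin, and G. Fanti, "Statistic maximal leakage," arXiv:2411.18531, 2024.

[14] S. Dobzinski, N. Nisan, and M. Schapira, "Approximation algorithms for combinatorial auctions with complement-free bidders," in *Proc. STOC*, 2005.

[15] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, "Min-max graph partitioning and small set expansion," in *Proc. FOCS*, 2011.

[16] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[17] L. Yu, "Strong Brascamp–Lieb inequalities," arXiv:2102.06935, 2021.
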